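# Entropy: A Four-Point "No More Entropies" Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study divergences between positive distributions on finite state spaces that are non-constant, symmetric in the states, and take a single value at all equilibria. Gorban, Gorban and Judge showed that a smooth universal Lyapunov function which becomes trace-form on one scale and additive on another belongs to one of two families. We replace their assumptions by two conditions on the order alone: (i) joining an independent system does not change a comparison, and (ii) any two strict comparisons are reproduced by some Csiszár–Morimoto function on some number of copies. The function and the number of copies may depend on the four distributions compared. Every such divergence refines the order of a Rényi divergence of order $\alpha\in[-\infty,\infty]$, or of a convex combination of the Shannon and Burg relative entropies. For a continuous divergence the two orders coincide. Four distributions cannot be replaced by three. It follows that the classification of trace-form entropies survives when additivity holds only in the thermodynamic limit. If (ii) is weakened to monotonicity along reversible continuous-time Markov chains, the continuous solutions are, up to a change of scale, exactly the mixtures of Rényi divergences.

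## 1. Introduction

### 1.1. Some History: Entropies Selected by Axioms

Entropies are easy to invent and hard to choose between.

In 1948, C.E. Shannon [1] derived his entropy from a short list of properties. In 1961, A. Rényi [2] relaxed the list and obtained a one-parametric family. Two years later, I. Csiszár [3] and T. Morimoto [4] attached to every convex function $h$ the divergence
$$H_h(P\|P^*)=\sum_i p_i^*\,h\!\left(\frac{p_i}{p_i^*}\right),\tag{1}$$
which does not increase in any Markov process with equilibrium $P^*$. Power functions $h$ give the Cressie–Read (CR) family [5].

In 2010, A.N. Gorban, P.A. Gorban and G. Judge, developing [6], proved a "no more entropies" theorem [7, Theorem 1]. They considered a smooth divergence with three properties:

1. after a monotonic transformation it has the trace form $\sum_i f(p_i,p_i^*)$;
2. it is a Lyapunov function for all continuous-time Markov chains with equilibrium $P^*$;
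3. after a monotonic transformation it is additive for independent systems.

Up to a change of scale, such a divergence is a CR divergence or a convex combination of the Shannon and Burg relative entropies. A remark in [7], given without proof, adds the two limiting members of the CR family when smoothness is relaxed.

Two later results are closest to ours. In 2021, X. Mu, L. Pomatto, P. Strack and O. Tamuz [8] dispensed with the trace form. They proved that an additive divergence which obeys the full data processing inequality, and is finite on pairs with bounded likelihood ratios, is a mixture of Rényi divergences on these pairs. In 2026, R. Cruz, F.P. Calmon and Q. Yu [9] kept the exact form (1), on general measurable spaces, and allowed any convex $h$ and any exact composition rule. They found the two families of [7] again. In the theory of information costs, the Kullback–Leibler and Rényi divergences have also been selected by exact axioms about mixtures of experiments [10,11].

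Thus the exact trace form leaves two families, whereas without it there is an infinite-dimensional cone of solutions. How much of the trace form is responsible for this difference? And does the answer persist if, as in thermodynamics, additivity holds only up to terms that are small compared with the size of the system?

### 1.2. Key Points

We keep the setting of [7], finite state spaces and positive distributions. Divergences are non-constant, symmetric in the states, and take one value at all equilibria. In place of additivity we ask only that an independent system does not affect comparisons.

1. **The trace form is needed for only four distributions at a time.** It suffices that any two strict comparisons are reproduced by some function (1) on some number of copies. For continuous divergences this gives exactly the two families and their two limiting members. Without continuity the divergence refines one of these orders (Theorem 1).
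2. **The number four is optimal** (Proposition 1).
3. **The classification is stable.** If rescaled Csiszár–Morimoto functions of many copies have an additive limit, this limit is zero or belongs to the same list. The function $h$ and the rescaling may vary with the number of copies (Corollary 2).
4. **Reversible continuous-time chains suffice for the mixture theorem.** In our setting, the full data processing inequality and the exact additivity of [8] can both be weakened (Theorem 2).

The proofs in [6,7,9] solve a functional equation for $h$. Under our assumptions there is no single $h$ and no such equation. Instead, for every Rényi mixture outside the list we construct four systems which no function (1) orders correctly, on any number of copies (Theorem 3).

### 1.3. Structure of the Paper

Section 2 fixes notation and states the large-sample theorem of [8]. The conditions and theorems are formulated in Section 3. In Section 4 we pass from Markov chains to Rényi mixtures. Section 5 constructs the four systems, and Section 6 treats the thermodynamic limit. One estimate is proved in the Appendix.

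## 2. Non-Classical Divergences

### 2.1. Systems and Csiszár–Morimoto Functions

A *system* $X=(P,P^*)$ is a pair of positive probability distributions on a finite set. Systems which differ by a relabelling of states are identified. We write $XY$ for the joining of independent systems (the product of both components), $X^n$ for $n$ independent copies, and $\mathbf 1$ for the one-state system. A system is an *equilibrium* if $P=P^*$. We put
$$X^*=(P^*,P^*),\qquad P_\lambda=P^*+\lambda(P-P^*),\qquad X_\lambda=(P_\lambda,P^*)\quad(0\le\lambda\le1).$$

Stochastic matrices are column-stochastic, possibly rectangular, and act on both components of a system. In (1), $h$ is any real convex function on $(0,\infty)$. The function $H_h$ does not increase under stochastic matrices (the data processing inequality), and $H_h(XE)=H_h(X)$ for every equilibrium $E$.

### 2.2. Rényi Divergences and Their Mixtures

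Define
$$\Lambda_X(\alpha)=\ln\sum_i p_i^\alpha (p_i^*)^{1-\alpha},\qquad R_\alpha(X)=\frac{\max\{\alpha,1-\alpha\}}{\alpha(\alpha-1)}\,\Lambda_X(\alpha).\tag{2}$$
For $\alpha\ge1/2$ this is the Rényi divergence of order $\alpha$. For $\alpha\le1/2$ it is the one of order $1-\alpha$ with the arguments exchanged. It extends continuously to $[-\infty,\infty]$:
$$R_1=D_{\rm KL}(P\|P^*),\quad R_0=D_{\rm KL}(P^*\|P),\quad R_{\infty}=\ln\max_i\frac{p_i}{p_i^*},\quad R_{-\infty}=\ln\max_i\frac{p_i^*}{p_i}.$$
Here $R_1$ and $R_0$ are the Shannon and Burg relative entropies.

Each $R_\alpha$ is additive, and $0\le R_\alpha\le\max\{R_\infty,R_{-\infty}\}$ [12]. For finite $\alpha$, $R_\alpha$ is a strictly increasing function of a CR divergence, which has the form (1) with a strictly convex $h$. If $X$ is not an equilibrium, then for every $\alpha\in[-\infty,\infty]$ the function $\lambda\mapsto R_\alpha(X_\lambda)$ is continuous and strictly increasing.

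For a finite non-negative Borel measure $m\ne0$ on $[-\infty,\infty]$ put
$$D_m(X)=\int R_\alpha(X)\,\mathrm dm(\alpha).$$
Let $\mathcal F$ consist of the mixtures for which $m$ is concentrated at one point or on $\{0,1\}$:
$$cR_\alpha\quad(c>0,\ -\infty\le\alpha\le\infty),\qquad aR_1+bR_0\quad(a,b\ge0,\ a+b>0).$$

### 2.3. Large Samples

We use the following special case of [8, Theorem 1].

**Large-sample theorem.** *If $R_\alpha(X)>R_\alpha(Y)$ for all $\alpha\in[-\infty,\infty]$, then for all sufficiently large $n$ some stochastic matrix maps $X^n$ to $Y^n$.*

## 3. Definition of Entropy by Its Order

### 3.1. Three Conditions

A *divergence* is a non-constant real function $H$ of a system which takes the same value at all equilibria. This normalization is tacit in [7]: without it, one could add the Shannon entropy of $P^*$ to $R_1$. We call $H$ *continuous* if it is continuous in $P$ for each $P^*$.

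**(L) Lyapunov property.** $H(P(t)\|P^*)$ does not increase along any continuous-time Markov chain in detailed balance with $P^*$.

**(I) Independence.** For all systems $X,Y,Z$, we have $H(X)\ge H(Y)$ if and only if $H(XZ)\ge H(YZ)$.

**(T) Four-point trace form.** Let $X_1,Y_1,X_2,Y_2$ be systems, not necessarily distinct, with a common $P^*$ and with $H(X_i)>H(Y_i)$ for $i=1,2$. Then there exist a convex $h$ and an integer $n\ge1$ such that
$$H_h(X_i^n)>H_h(Y_i^n)\qquad(i=1,2).$$

All three conditions are invariant under strictly increasing changes of scale. Additivity on some strictly monotonic scale implies (I). Condition (T) implies (L), because by data processing no $H_h$ can reproduce an increase of $H$ along a chain.

### 3.2. The "No More Entropies" Theorems

**Theorem 1.** *Let a divergence $H$ satisfy* (I) *and* (T). *Then there is $D\in\mathcal F$ such that, for all systems,*
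$$D(X)>D(Y)\ \Longrightarrow\ H(X)>H(Y).\tag{3}$$
*If $H$ is continuous, it is a strictly increasing function of $D$. Conversely, every strictly increasing function of a member of $\mathcal F$ satisfies* (L), (I) *and* (T).

We deduce this from two theorems, proved in Sections 4 and 5.

**Theorem 2.** *Let a divergence $H$ satisfy* (L) *and* (I). *Then* (3) *holds with $D=D_m$ for some $m$. If $H$ is continuous, it is a strictly increasing function of $D_m$. Conversely, every strictly increasing function of a mixture $D_m$ satisfies* (L) *and* (I).

**Theorem 3.** *Let $m$ be concentrated neither at one point nor on $\{0,1\}$. Then there are four systems with a common $P^*$ such that*
$$D_m(X_1)>D_m(Y_1),\qquad D_m(X_2)>D_m(Y_2),\tag{4}$$
*and yet, for every convex $h$ and every $n\ge1$,*
$$H_h(X_1^n)+H_h(X_2^n)\le H_h(Y_1^n)+H_h(Y_2^n).\tag{5}$$

*Proof of Theorem 1.* Since (T) implies (L), Theorem 2 provides a measure $m$. If Theorem 3 applied to $m$, then (3) and (4) would give $H(X_i)>H(Y_i)$ for $i=1,2$, and (5) would contradict (T). Hence $D_m\in\mathcal F$.

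For the converse, only (T) needs checking. Every member of $\mathcal F$ other than $cR_{\pm\infty}$ is a strictly increasing function of some $H_h$. Two strict inequalities for $R_{\pm\infty}$ remain true for $R_\alpha$ with finite $\alpha$ close to $\pm\infty$. ∎

**Proposition 1.** *The continuous additive divergence $D=R_2+\frac12R_{1/2}$ satisfies* (L) *and is not a strictly increasing function of a member of $\mathcal F$. Nevertheless, all strict comparisons of $D$ among any three systems are reproduced by a single $H_h$, with $n=1$.*

*Proof.* By Theorem 3, $D$ violates (T), so the first statement follows from Theorems 1 and 2. Next, $D=\ln(Z_2/Z_{1/2})$, where $Z_\alpha=\exp\Lambda_X(\alpha)$. Let $c$ be the median of the three values of $Z_2/Z_{1/2}$, and take the convex function $h(x)=x^2-c\sqrt x$. Then $H_h=Z_2-cZ_{1/2}$ has the sign of $D-\ln c$. ∎

This example is modelled on the statistics with the betweenness property in [13].

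### 3.3. The Exact Trace Form

Let us check that Theorem 1 contains the theorem of [7]. The following is a non-smooth version of Lemma 1 of that paper.

**Lemma 1.** *Let a divergence $F=\sum_i f(p_i,p_i^*)$ satisfy* (L), *with $f$ continuous in its first argument. Then $F=H_h+{\rm const}$ for some convex $h$.*

*Proof.* Put $g_a(x)=f(ax,a)/a$ for $0<a<1$ and $0<x<1/a$. Let $0<y<y'<x<x'$, $a+b<1$ and $ax'+by'<1$. Consider the equilibrium $(a,b,1-a-b)$ and the reversible exchange between the first two states.

If $b(y'-y)=a(x'-x)$, this exchange moves their ratios $p_i/p_i^*$ from $(x',y)$ to $(x,y')$ in finite time. By (L),
$$\frac{g_b(y')-g_b(y)}{y'-y}\le\frac{g_a(x')-g_a(x)}{x'-x}.$$
Cutting the intervals into parts of equal mass extends this inequality to commensurable $b(y'-y)$ and $a(x'-x)$. Continuity removes that restriction.

Fix $a$ and a compact subinterval of $(0,1/a)$. For all small $b$ the inequality holds throughout this interval, and so does the one with $a$ and $b$ exchanged. The slopes of $g_a$ and $g_b$ therefore interlace. Hence both functions are convex there and have the same derivative almost everywhere.

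Comparing any two functions $g_a,g_{a'}$ with the same $g_b$, we obtain $g_a=h+c(a)$ for one convex $h$ on $(0,\infty)$. Thus $F-H_h$ depends only on $P^*$, and the normalization at equilibria makes it constant. ∎

**Corollary 1.** *Let a divergence $H=\varphi\big(\sum_i f(p_i,p_i^*)\big)$ satisfy* (L) *and* (I), *with $\varphi$ strictly increasing and $f$ continuous in its first argument. Then $H$ is a strictly increasing function of a CR divergence or of a convex combination of $R_1$ and $R_0$.*

*Proof.* By Lemma 1, $H$ defines the same order as some $H_h$, and Theorem 1 applies to $H_h$. To exclude $R_{\pm\infty}$, replace $(P,P^*)$ by $\big((\frac12P,\frac12),(\frac12P^*,\frac12)\big)$. This preserves $R_{\pm\infty}$ and halves $H_h-h(1)$, so a non-constant $H_h$ is a function of neither. ∎

Corollary 1 is close to the result of [9] and is included for comparison. It also clarifies the remark in [7]: the two limiting divergences have no exact trace form with continuous $f$, but they do satisfy (T).

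## 4. Markov Order in the Presence of a Heat Bath

In this section $H$ is a divergence satisfying (L) and (I). By (I), comparisons can be multiplied: $H(X)\ge H(Y)$ and $H(X')\ge H(Y')$ give $H(XX')\ge H(YY')$, strictly if either inequality is strict. Also, $H(XE)=H(X)$ for every equilibrium $E$.

### 4.1. From Reversible Chains to Positive Matrices

Continuous-time chains attain fewer distributions than stochastic matrices do [7,14]. It is known from quantum thermodynamics that an equilibrium bath helps to close this gap [15,16]. The permutation argument below is the usual construction of thermal operations [17,18]. Since $H$ may be discontinuous, we also need to reach the target exactly and in finite time.

**Lemma 2.** *Let $(P,\pi)$ be a system with $P\ne\pi$, and let $0<\lambda<1$. Every distribution sufficiently close to $P$ is carried exactly to $P_\lambda$, at time $1$, by some chain in detailed balance with $\pi$.*

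*Proof.* Consider the linear space of operators
$$(Lz)_i=\sum_j r_{ij}\left(\frac{z_j}{\pi_j}-\frac{z_i}{\pi_i}\right),\qquad r_{ij}=r_{ji}\in\mathbb R.$$
Those with $r_{ij}\ge0$ generate the reversible chains. Let $L_0$ correspond to $r_{ij}=s\pi_i\pi_j$, where $s=-\ln\lambda$. Then $e^{L_0}P=P_\lambda$, and $LL_0=L_0L=-sL$ for every $L$ in the space. Hence
$$e^{L_0+L}\,(e^{-L}P)=P_\lambda .$$
For small $L$, the operator $L_0+L$ generates a reversible chain.

The derivative of $L\mapsto e^{-L}P$ at $0$ is $L\mapsto-LP$. Its image contains the difference of the $i$th and $j$th basis vectors whenever $p_i/\pi_i\ne p_j/\pi_j$. Since $P\neq\pi$, these pairs form a connected graph, so the image is the whole zero-sum hyperplane. By the implicit function theorem, the vectors $e^{-L}P$ with small $L$ cover a neighbourhood of $P$ in the simplex. ∎

**Lemma 3.** *If a stochastic matrix $A$ with positive entries maps $X$ to a non-equilibrium system $Y$, then $H(X)\ge H(Y)$.*

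*Proof.* The positive stochastic matrix with transition probabilities $p^*_{i'}A_{j'i}$ from $(i,j)$ to $(i',j')$ maps $XY^*$ to $X^*Y$. We may therefore assume that $X=(P,\pi)$, $Y=(AP,\pi)$ and $A\pi=\pi$. We omit $\pi$ from the notation for $H$.

For $\lambda<1$ close to $1$, the matrix $B_{ji}=(A_{ji}-(1-\lambda)\pi_j)/\lambda$ is stochastic, $B\pi=\pi$ and $AP=(BP)_\lambda$. In particular, $BP\ne\pi$. By Lemma 2 and (L), there is an open neighbourhood $\mathcal U\not\ni\pi$ of $BP$ on which $H\ge H(AP)$. It remains to find a point of $\mathcal U$ at which $H\le H(P)$.

Join $n$ equilibrium copies to $X$, which gives the distribution $P\otimes\pi^{\otimes n}$ on words of length $n+1$. Divide the words into classes according to their letter frequencies. The equilibrium is constant on each class $C$. Permutations within classes are therefore relabellings which preserve the equilibrium and the value of $H$.

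Fix $\eta\in(0,1)$ and call $C$ *good* if every letter $i$ has frequency at least $(1-\eta)\pi_i$. A good class has at least $n+1$ elements, and at least $(1-\eta)\pi_i|C|$ of its words begin with $i$. Consider the integers
$$N_{ji}=\lfloor(1-\eta)B_{ji}\pi_i|C|\rfloor .$$
They satisfy $\sum_jN_{ji}\le(1-\eta)\pi_i|C|$ and $\sum_iN_{ji}\le(1-\eta)\pi_j|C|$. Hence some permutation of $C$ sends, for all $i$ and $j$, at least $N_{ji}$ words beginning with $i$ to words beginning with $j$. Apply such a permutation in every good class.

Let $w_C$ be the equilibrium probability of $C$. Before the permutation, a word of $C$ beginning with $i$ has probability $(p_i/\pi_i)w_C/|C|$. By the law of large numbers, the sum of $w_C$ over good classes tends to $1$. Thus the new distribution $Q$ of the first letter satisfies
$$q_j\ge(1-\eta)(BP)_j-o(1)\qquad(n\to\infty).$$
Both $Q$ and $BP$ have total mass one, so $Q\in\mathcal U$ for small $\eta$ and large $n$.

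Now run the reversible chain which resamples the last $n$ letters from $\pi^{\otimes n}$ at unit rate. The distribution converges to $Q\otimes\pi^{\otimes n}$. For any $\mu\in(0,1)$, it therefore enters in finite time the neighbourhood from which Lemma 2 leads to $Q_\mu\otimes\pi^{\otimes n}$. Hence $H(P)\ge H(Q_\mu)$, and $Q_\mu\in\mathcal U$ for $\mu$ close to $1$. ∎

**Proposition 2.** *If $R_\alpha(X)>R_\alpha(Y)$ for all $\alpha\in[-\infty,\infty]$, then $H(X)\ge H(Y)$.*

*Proof.* First let $Y$ be a non-equilibrium system. The open sets $\{\alpha:R_\alpha(X_\lambda)>R_\alpha(Y)\}$, $\lambda<1$, increase with $\lambda$ and cover $[-\infty,\infty]$. By compactness one of them is the whole interval. For this $\lambda$, the large-sample theorem gives $n$ and a stochastic matrix $A$ mapping $(X_\lambda)^n$ to $Y^n$.

The matrix $K_{ji}=\lambda\delta_{ji}+(1-\lambda)p_j^*$ is positive and maps $X$ to $X_\lambda$. Since $A$ has no zero row, $AK^{\otimes n}$ is positive. Lemma 3 gives $H(X^n)\ge H(Y^n)$, and (I) gives $H(X)\ge H(Y)$.

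Applying this to the pair $X^2,X$ gives $H(X^2)\ge H(X)$, that is, $H(X)\ge H(\mathbf 1)$. This covers the case of an equilibrium $Y$. ∎

### 4.2. The Additive Scale

*Proof of Theorem 2.* We measure every system in copies of a reference system, as in Hölder's construction of a scale and in axiomatic thermodynamics [19].

By Proposition 2, $H\ge H(\mathbf 1)$. Choose $X_0$ with $H(X_0)>H(\mathbf 1)$. The sequence $H(X_0^a)$, $a=0,1,\dots$, strictly increases, and by Proposition 2 it eventually exceeds any given $H(X)$. Let $\nu(X)$ be the largest $a$ with $H(X_0^a)\le H(X)$. Multiplying comparisons, we get
$$\nu(X)+\nu(Y)\le\nu(XY)\le\nu(X)+\nu(Y)+1.$$
Hence $D(X)=\lim_{b\to\infty}\nu(X^b)/b$ exists, is finite and additive, and $D(X_0)=1$. The inequality $H(X)\le H(Y)$ implies $D(X)\le D(Y)$, which is (3).

The representation of $D$ follows the argument of [8]. Regard $R(X)=(R_\alpha(X))_\alpha$ as an element of $C[-\infty,\infty]$. If $R(X)\ge R(Y)$, apply Proposition 2 to $X^bX_0$ and $Y^b$. This gives $bD(X)+1\ge bD(Y)$ for all $b$, so $D(X)\ge D(Y)$. Consequently,
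$$\ell\left(\frac{R(X)-R(Y)}b\right)=\frac{D(X)-D(Y)}b\qquad(b=1,2,\dots)$$
is a well-defined positive $\mathbb Q$-linear functional on a rational subspace of $C[-\infty,\infty]$.

In the norm $\|g\|=\max_\alpha|g(\alpha)|/R_\alpha(X_0)$, positivity gives $|\ell(g)|\le\|g\|$. Extend $\ell$ to the closure by continuity, and then to the whole space by the Hahn–Banach theorem. The extension has norm $1$ and equals $1$ at $R(X_0)$, so it is positive. By the Riesz theorem, $D=D_m$.

Finally, let $H$ be continuous and $D(X)=D(Y)$. If this value is $0$, both systems are equilibria. Otherwise $D(X_\lambda)<D(Y)$ for $\lambda<1$, so $H(X_\lambda)<H(Y)$ and, in the limit, $H(X)\le H(Y)$. By symmetry $H(X)=H(Y)$. Thus $H$ is a strictly increasing function of $D$.

The converse follows from additivity and data processing for $R_\alpha$. ∎

## 5. Four Systems Which No Trace Form Can Order

### 5.1. Threshold Functions

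For a system $X$ and $t\in\mathbb R$ put
$$k_X(t)=1-\frac{\sum_i\min\{p_i,e^tp_i^*\}}{\min\{1,e^t\}}\in[0,1).$$
This function has compact support. On a compact interval, a convex $h$ is an affine function minus $\int\min\{x,z\}\,h''(\mathrm dz)$, where $h''$ is a non-negative measure and the integral is over that interval. This gives the standard representation (see [20])
$$H_h(X)=h(1)+\int_0^\infty\min\{1,z\}\,k_X(\ln z)\,h''(\mathrm dz).\tag{6}$$
It is therefore enough to prove (5) with $k_\bullet(t)$ in place of $H_h$, for all $t$.

### 5.2. Systems with a Prescribed Profile

Let $\mathcal L$ be the linear space of continuous piecewise linear functions on $\mathbb R$ which vanish at $0$ and $1$ and have finitely many kinks, none at $0$ or $1$. For $\Lambda\in\mathcal L$, the second formula in (2) defines a continuous function $R_\alpha(\Lambda)$ on $[-\infty,\infty]$. So $D_m(\Lambda)=\int R_\alpha(\Lambda)\,\mathrm dm$ is a linear functional on $\mathcal L$.

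We call $\Lambda\in\mathcal L$ a *profile* if it is convex and has a kink in $(0,1)$. Then $\Lambda'(0)<0<\Lambda'(1)$ and $D_m(\Lambda)\ge0$. Listing the affine pieces of a profile, write
$$\Lambda(\alpha)=-\min_{1\le j\le r}\{\alpha u_j+(1-\alpha)v_j\}.\tag{7}$$
Here $u_j,v_j\ge0$, exactly one $u_j$ vanishes, and exactly one $v_j$ vanishes. Let $S(\Lambda)$ be the system on $r$ states with $p_j\propto e^{-u_j}$ and $p_j^*\propto e^{-v_j}$.

For every $\alpha$, we have $R_\alpha(S(M\Lambda))/M\to R_\alpha(\Lambda)$ as $M\to\infty$. Indeed, the normalizing sums lie in $[1,r]$, so for $\alpha\ne0,1$ the largest term decides. For $\alpha=1$, the distribution $P$ concentrates on the state with $u_j=0$, where $v_j-u_j=\Lambda'(1)$. The case $\alpha=0$ is symmetric. Since $0\le R_\alpha\le\max\{R_\infty,R_{-\infty}\}$, bounded convergence gives
$$D_m(S(M\Lambda))/M\to D_m(\Lambda).\tag{8}$$

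The threshold functions of these systems are governed by the Legendre transform $J_\Lambda(\tau)=\sup_\alpha\{\alpha\tau-\Lambda(\alpha)\}$. Note that $J_\Lambda(\tau)\ge\max\{\tau,0\}$, with equality at $\tau=\Lambda'(0)$ and $\tau=\Lambda'(1)$. Put
$$\theta_\Lambda(\tau)=\begin{cases}J_\Lambda(\tau)-\max\{\tau,0\},&\Lambda'(0)\le\tau\le\Lambda'(1),\\ \max\{\tau,0\}-J_\Lambda(\tau),&\text{otherwise.}\end{cases}$$
The value $-\infty$ is allowed, with $e^{-\infty}=0$. For $y\ge0$ define
$$F_-(y)=\frac y{2+y},\qquad F_+(y)=\frac{2y}{1+2y}.$$

**Lemma 4.** *Let $\Lambda$ be a profile, let $0<\varepsilon<1$, and put $\Lambda^\pm=S((1\pm\varepsilon)M\Lambda)$. There is an integer $n_0$ such that, for all $M,n\ge n_0$ and all $\tau\in\mathbb R$,*
$$k_{(\Lambda^-)^n}(nM\tau)\le F_-(y_\Lambda),\qquad k_{(\Lambda^+)^n}(nM\tau)\ge F_+(y_\Lambda),\qquad\text{where } y_\Lambda=e^{nM\theta_\Lambda(\tau)}.$$

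The proof is in the Appendix. The next lemma says that changes of a profile on separated intervals affect different thresholds.

**Lemma 5.** *Let $I\subset\mathbb R\setminus\{0,1\}$ be a closed interval or a closed half-line. Put $s=-1$ if $I\subset(0,1)$, and $s=1$ otherwise. Let $U,V,W$ be profiles such that $U=V$ on an open set containing $I$, and $V=W$ outside $I$. Then for every $\tau$ at least one of the following holds:*

(a) $\theta_V(\tau)=\theta_W(\tau)$;

(b) $\theta_U(\tau)=\theta_V(\tau)$ *and* $s\,\theta_U(\tau)\le0$.

*Proof.* The concave piecewise linear function $\alpha\tau-V(\alpha)$ either attains its maximum or tends to $+\infty$ at one end of the line.

Suppose that it has a maximizer outside $I$. This point is a local, and hence global, maximizer of $\alpha\tau-W(\alpha)$. So $J_V(\tau)=J_W(\tau)$. Since $V$ and $W$ have the same slopes at $0$ and $1$, (a) holds.

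Suppose that it has a maximizer in $I$. In the same way $J_U(\tau)=J_V(\tau)$, and $\tau$ is a subgradient of both $U$ and $V$ at this point. If $s=-1$, then $\tau\in[\Lambda'(0),\Lambda'(1)]$ for both $\Lambda=U$ and $\Lambda=V$. If $s=1$, then $\tau$ lies in the interior of neither interval. In both cases (b) holds.

In the unbounded case, a neighbourhood of the relevant end lies either outside $I$ or inside $I$. In the first situation $\theta_V(\tau)=\theta_W(\tau)=-\infty$. In the second, $s=1$ and $\theta_U(\tau)=\theta_V(\tau)=-\infty$. ∎

### 5.3. The Construction

*Proof of Theorem 3.* Let $\beta$ be a point of the support of $m$. There is $\chi\in\mathcal L$, supported in an arbitrarily small neighbourhood of $\beta$, such that $R_\alpha(\chi)\ge0$ for all $\alpha$ and $R_\beta(\chi)>0$:

- for finite $\beta\ne0,1$, take a narrow tent at $\beta$ with the sign of $\beta(\beta-1)$;
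- for $\beta=\pm\infty$, take $\max\{\pm\alpha-a,0\}$ with large $a$;
- for $\beta=1$, take $\alpha-1$ near $1$ and return linearly to zero on both sides;
- for $\beta=0$, do the same with $-\alpha$.

Then $D_m(\chi)>0$, and we can normalize this value to $1$.

By assumption, the support contains a point $\beta_1\notin\{0,1\}$ and another point $\beta_2$. Choose such functions $\chi$ for $\beta_1$ and $\xi$ for $\beta_2$, so that $D_m(\chi)=D_m(\xi)=1$. We may assume that $\chi$ vanishes outside a set $I$ as in Lemma 5, and that $\xi$ vanishes on an open set containing $I$. Let $s$ be the sign from that lemma.

Let $\mathcal K$ consist of $1/2$ and all kinks of $\chi$ and $\xi$. Let $U$ be $c\sum_{a\in\mathcal K}|\alpha-a|$ plus the affine function which makes $U(0)=U(1)=0$. For large $c$, the three functions
$$U,\qquad V=U+s\xi,\qquad W=V-2s\chi$$
are profiles. They satisfy the assumptions of Lemma 5, and
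$$D_m(V)=D_m(U)+s,\qquad D_m(W)=D_m(U)-s.$$

Choose $\varepsilon\in(0,1)$ with $\varepsilon\,(D_m(U)+D_m(V)+D_m(W))<1$. In the notation of Lemma 4, define
$$(X_1,Y_1;\,X_2,Y_2)=\begin{cases}(V^-,U^+;\,U^-,W^+),&s=1,\\ (U^-,V^+;\,W^-,U^+),&s=-1.\end{cases}$$
By (8), the inequalities (4) hold for large $M$. Let $n_0$ serve in Lemma 4 for all three profiles, and fix such an $M\ge n_0$.

By (6) and Lemma 4, inequality (5) holds for $n\ge n_0$ provided that, for every $\tau$,
$$\begin{aligned}F_-(y_V)+F_-(y_U)&\le F_+(y_U)+F_+(y_W)&&\text{if } s=1,\\ F_-(y_U)+F_-(y_W)&\le F_+(y_V)+F_+(y_U)&&\text{if } s=-1.\end{aligned}$$
In case (a) of Lemma 5 we have $y_V=y_W$, and both lines follow from $F_-\le F_+$. In case (b) we have $y_U=y_V=y$, with $y\le1$ if $s=1$ and $y\ge1$ if $s=-1$. The required line then follows from $0\le F_\pm\le1$ and the elementary inequalities
$$2F_-(y)\le F_+(y)\quad(0\le y\le1),\qquad F_-(y)+1\le2F_+(y)\quad(y\ge1).$$

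Replace the four systems by their $n_0$th powers. Then (4) persists, and (5) holds for all $n\ge1$. Finally, join to each system the equilibria of the other three. This gives a common $P^*$ and changes no term in (4) or (5). ∎

## 6. Additivity in the Thermodynamic Limit

Suppose that the entropy of a large system is additive only up to sub-extensive terms, or that its form depends on the size of the system. The next statement shows that this freedom produces no further additive limits. The existence of a limit need not be assumed.

**Corollary 2.** *For $l=1,2,\dots$, let $h_l$ be convex, let $n_l\ge1$ be an integer, and let $\psi_l$ be a non-decreasing real function on the range of $H_{h_l}$. Put*
$$G_l(X)=\psi_l\big(H_{h_l}(X^{n_l})\big).$$
*Suppose that $G_l(X_0)$ is bounded for one non-equilibrium system $X_0$, and that*
$$G_l(XY)-G_l(X)-G_l(Y)\to0\quad\text{for all }X,Y.$$
*Then every subsequence of $(G_l)$ has a further subsequence which converges pointwise, either to $0$ or to a member of $\mathcal F$.*

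*Proof.* Taking $X=Y=\mathbf 1$ gives $G_l(\mathbf 1)\to0$. For any $X$, the large-sample theorem, followed by discarding copies, gives a stochastic matrix mapping some $X_0^a$ to $X$. Hence
$$G_l(\mathbf 1)\le G_l(X)\le G_l(X_0^a)=aG_l(X_0)+o(1).$$
By Tychonoff's theorem, the sequence is relatively compact in the topology of pointwise convergence.

Let $G\ne0$ be a cluster point. It is additive and vanishes at equilibria. Any two strict inequalities for $G$ hold for some $G_l$, and hence for $H_{h_l}$ on $n_l$ copies. So $G$ satisfies (I) and (T), and Theorem 1 gives $D\in\mathcal F$ with (3). In particular, $G(X_0)>0$. Applying (3) to $X^b$ and $X_0^a$, in both orders and for all $a,b$, gives $G(X)/G(X_0)=D(X)/D(X_0)$. Thus $G\in\mathcal F$.

From a given subsequence, extract one which converges at all systems with rational entries. Its cluster points lie in $\mathcal F\cup\{0\}$, so they are continuous in $(P,P^*)$. They agree on a dense set and therefore coincide. By compactness, this subsequence converges. ∎

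The choice $n_l=l$, $h_l=h$, $\psi_l=\psi/l$ is the usual thermodynamic limit. The choice $n_l=1$ gives stability of the classification in [7,9] under vanishing errors in additivity.

The limiting members do occur. For $h(x)=e^x$, a non-equilibrium $X$ and $\bar x=\max_ip_i/p_i^*$, we have $\ln H_h(X^n)=\bar x^n+O(n)$. Hence $n^{-1}\ln\ln H_h(X^n)\to R_\infty(X)$. Exchanging $P$ and $P^*$, that is, taking $h(x)=xe^{1/x}$, gives $R_{-\infty}$.

## 7. Conclusion

Which features of the trace form select the two distinguished families? For continuous divergences on positive finite systems that satisfy the independence condition, the answer has three levels.

1. The Lyapunov property for reversible chains leaves exactly the Rényi mixtures, up to a change of scale.
2. Agreement with a Csiszár–Morimoto function on every three distributions still admits mixtures outside $\mathcal F$.
3. Agreement on every four distributions, even on freely chosen numbers of copies, leaves only the CR family, its two limits, and the convex combinations of the Shannon and Burg relative entropies.

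The obstruction in the last statement is the same for all convex functions and all system sizes. This is why the classification survives the thermodynamic limit.

## Appendix

*Proof of Lemma 4.* Exchanging $P$ and $P^*$ replaces $\Lambda(\alpha)$ by $\Lambda(1-\alpha)$, $k(t)$ by $k(-t)$, and $\theta(\tau)$ by $\theta(-\tau)$. It therefore suffices to treat $\tau\ge0$.

For a profile $\Lambda$ and any real $\tau$ put
$$d_\Lambda(\tau)=\max_{0\le\alpha\le1}\{(\alpha-1)\tau-\Lambda(\alpha)\},\qquad g_\Lambda(\tau)=\sup_{\alpha\ge1}\{(\alpha-1)\tau-\Lambda(\alpha)\},$$
and let $\kappa=\Lambda'(1)>0$. The function $d_\Lambda$ is non-increasing, positive for $\tau<\kappa$, and zero for $\tau\ge\kappa$. The function $g_\Lambda$ is convex and non-decreasing, zero for $\tau\le\kappa$, and positive (possibly infinite) for $\tau>\kappa$. For $\tau\ge0$ we have $\theta_\Lambda=d_\Lambda-g_\Lambda$.

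**Step 1: exponential estimates.** Let $N=nM$ and $k=k_{S(M\Lambda)^n}(N\tau)$. We claim that, for every $\delta>0$, all sufficiently large $M$ and $n$, and all $\tau\ge0$,
$$d_\Lambda(\tau)-g_\Lambda(\tau+\delta)-\delta\ \le\ \frac1N\ln\frac k{1-k}\ \le\ d_\Lambda(\tau)-g_\Lambda(\tau-\delta)+\delta.\tag{9}$$

Let $C$ be the convex hull of the points $(u_j,v_j)$ in (7). Then
$$(\alpha-1)\tau-\Lambda(\alpha)=\min_{(u,v)\in C}\{\alpha u+(1-\alpha)(v-\tau)\}.$$
Since $C$ is compact and convex, the minimax theorem gives
$$d_\Lambda(\tau)=\min_{C}\max\{u,v-\tau\},\qquad g_\Lambda(\tau)=\min\{u:(u,v)\in C,\ v-u\ge\tau\},$$
where $\min\emptyset=\infty$.

Put $\gamma=(\ln r)/M$. The system $S(M\Lambda)^n$ has $e^{N\gamma}$ states. To each state corresponds the mean $(u,v)\in C$ of its $n$ points, and its probabilities satisfy
$$e^{-N(u+\gamma)}\le p\le e^{-Nu},\qquad e^{-N(v+\gamma)}\le p^*\le e^{-Nv}.$$
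Every point of $C$ lies within $\rho=O(1/n)$ of such a mean in each coordinate, where $\rho$ does not depend on $M$. Take $M$ and $n$ so large that $2\gamma+2\rho+(\ln2)/N\le\delta$.

Since $1-k=\sum\min\{p,e^{N\tau}p^*\}$, estimating the sum by its largest term gives
$$e^{-N(d_\Lambda(\tau)+\rho+\gamma)}\le1-k\le e^{-N(d_\Lambda(\tau)-\gamma)}.$$
Next, $k=\sum\max\{p-e^{N\tau}p^*,0\}$. A non-zero term requires $v-u\ge\tau-\gamma$, so
$$k\le e^{-N(g_\Lambda(\tau-\gamma)-\gamma)}.$$
If $g_\Lambda(\tau+\delta)$ is finite, take a state whose mean is within $\rho$ of the corresponding minimizer. For this state, $\ln(p/p^*)\ge N(\tau+\delta-2\rho-\gamma)\ge N\tau+\ln2$. Therefore
$$k\ge\tfrac12p\ge\tfrac12e^{-N(g_\Lambda(\tau+\delta)+\rho+\gamma)}.$$
The resulting bound is trivial if $g_\Lambda(\tau+\delta)=\infty$. Together these estimates give (9).

**Step 2: a larger multiple gives a uniform gain.** We claim that, for every profile $\Lambda$ and every $\lambda>1$, there is $c>0$ such that
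$$d_{\lambda\Lambda}(\tau)-g_{\lambda\Lambda}(\tau+c)\ \ge\ d_\Lambda(\tau)-g_\Lambda(\tau-c)+c\qquad(\tau\ge0).\tag{10}$$

Write $d=d_\Lambda$, $g=g_\Lambda$ and $\eta=(\lambda-1)\kappa/4$, and take
$$c=\min\left\{\eta,\ (\lambda-1)\,d\!\left(\frac{\kappa+2\eta}\lambda\right),\ g(\kappa+\eta)\right\}.$$
This number is positive because $\kappa+2\eta<\lambda\kappa$. We may assume $g(\tau-c)<\infty$, since otherwise (10) is trivial.

Convexity gives $\Lambda(\alpha)\ge\kappa(\alpha-1)$, so $\lambda\Lambda(\alpha)\ge\Lambda(\alpha)+4\eta(\alpha-1)$. Hence
$$g_{\lambda\Lambda}(\tau+c)\le g(\tau+c-4\eta)\le g(\tau-c-\eta).$$
Also,
$$d_{\lambda\Lambda}(\tau)=\lambda d(\tau/\lambda)\ge d(\tau)+(\lambda-1)d(\tau/\lambda).$$
If $\tau\le\kappa+2\eta$, then $(\lambda-1)d(\tau/\lambda)\ge c$, and (10) follows. If $\tau>\kappa+2\eta$, then $\tau-c\ge\kappa+\eta$, and convexity of $g$ gives
$$g(\tau-c)-g(\tau-c-\eta)\ge g(\kappa+\eta)-g(\kappa)\ge c.$$
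Again (10) follows. It remains true when $c$ is decreased.

**Step 3: conclusion.** Choose $c$ for which (10) holds both for the pair $\Lambda,(1+\varepsilon)\Lambda$ and for the pair $(1-\varepsilon)\Lambda,\Lambda$. Apply (9) to $(1\pm\varepsilon)\Lambda$ with $\delta=c/2$. For $k_\pm=k_{(\Lambda^\pm)^n}(N\tau)$, monotonicity of the functions $g$ gives
$$\frac1N\ln\frac{k_+}{1-k_+}\ge\theta_\Lambda(\tau)+\frac c2,\qquad\frac1N\ln\frac{k_-}{1-k_-}\le\theta_\Lambda(\tau)-\frac c2.$$
Once $Nc/2\ge\ln2$, these inequalities yield $k_+/(1-k_+)\ge2y_\Lambda$ and $k_-/(1-k_-)\le y_\Lambda/2$. Equivalently, $k_+\ge F_+(y_\Lambda)$ and $k_-\le F_-(y_\Lambda)$. ∎
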